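# Solving MRF Minimization with Lazy Slaves: O(1/ε) Sweeps and O(d log(1/ε)) Calls per Slave

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual decomposition for Markov Random Fields (MRF) uses two resources: calls to the solvers of the slave problems, and sweeps in which the slaves exchange messages. The Mirror Descent bound of Luong, Parpas, Rueckert and Rustem needs $O(1/\varepsilon^2)$ of each. We give a deterministic message-passing algorithm that needs $O(1/\varepsilon)$ sweeps and, on average, $O(d\ln(1+1/(d\varepsilon^2)))$ calls per slave, where $d$ is the number of multipliers of a slave. The constants are absolute, and the slaves may be arbitrary black boxes. To our knowledge, uniform bounds logarithmic in $1/\varepsilon$ previously required a master that solves global subproblems. We prove that the number of sweeps is optimal, and that the number of calls is optimal up to its logarithmic factor.

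## 1 Introduction

Dual decomposition [2] solves the LP relaxation of MRF minimization by splitting the energy into slaves that can be minimized exactly. A master then shifts unary costs between slaves that share a node. Luong et al. [1] update the master by Mirror Descent. Their main theorem states that, after $K$ iterations,

$$F^*-\max_k F_k\le\frac{\sqrt2\sum_i\big(|\theta_i|\sqrt{\ln T_i}+|\lambda_i^*|T_i\big)}{\sqrt K}.\tag{1}$$

Here $\theta_i$ is a unary cost, $T_i$ is the number of slaves covering it, and $|\lambda_i^*|$ bounds its optimal multipliers. Each iteration takes one sweep and calls every slave.

Faster methods are known. Smoothing gives the rate $O(1/K)$ [3,4], but needs marginals, which can be intractable even when minimization is easy. ADMM gives the same rate, but needs a proximal step on each slave [5]. With minimization calls only, Kolmogorov and Pock [6] obtain $\tilde O(1/K^2)$, with a constant that depends on the conditioning of the slave polytopes.

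Among the bounds free of such conditioning, two are closest to ours. Methods with inner subgradient steps [7,8] reduce the number of sweeps but not the number of calls. Dong et al. [9] (see also [10]) reduce the calls to a logarithmic number per variable, but choose each call by a computation over the variables of all slaves.

In this paper we obtain both savings at once. The table shows orders of magnitude for relative accuracy $\varepsilon$ and $|T|$ slaves of size $d$. Depth is the number of parallel rounds of calls, and $N=d\ln(1+1/(d\varepsilon^2))\le\varepsilon^{-2}$.

| Method | Sweeps | Average calls per slave | Depth |
|---|---|---|---|
| Subgradient, Mirror Descent [1,2] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Inner subgradient steps [7,8] | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| ADMM, proximal steps by cutting planes | $\varepsilon^{-1}$ | $\tilde O(d/\varepsilon)$ | $\tilde O(d/\varepsilon)$ |
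| Dong et al. [9] | global master | $d\ln(\lvert T\rvert d/\varepsilon)$ | $\tilde O(\lvert T\rvert d)$ |
| **This paper** | $\varepsilon^{-1}$ | $N$ | $\sqrt N/\varepsilon$ |

Our contributions are:

- We design a slave that answers most requests of the master from stored cuts, without calling its solver.
- We prove the last row of the table with explicit constants. The remaining work is nearly linear in the number of slaves.
- We prove lower bounds on MRF instances for both sweeps and calls.

Several ingredients are borrowed. The master is Douglas–Rachford splitting in Spingarn's form [11]. The cuts are the affine functions in Fitzpatrick's representation of a monotone operator [12]. The slave objective is of dual averaging type [13]. Lemma 4 adapts the inscribed ellipsoid argument of Tarasov, Khachiyan and Erlikh [14]. Charging each call to the improvement of an inner or an outer model is an idea from [9].

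## 2 Background

Let $V$ be the nodes, $L$ the labels and $T$ the slaves. Slave $t$ has a node set $V_t$ and an arbitrary energy $\theta^t:L^{V_t}\to\mathbb R$. The trees of [1] are a special case. We identify a labelling $\xi$ with its indicator vector, of length $d_t=|V_t||L|$, and put $d=\max_td_t$. The dual problem is

$$F^*=\max_{\lambda\in\Lambda}F(\lambda),\qquad F(\lambda)=\sum_tE^t(\lambda^t),\qquad E^t(\lambda^t)=\min_\xi\ \theta^t(\xi)+\langle\lambda^t,\xi\rangle,\tag{2}$$

where $\Lambda=\{\lambda:\sum_{t:\,a\in V_t}\lambda^t_a=0\text{ for all }a\in V\}$.

**Cost Model:** A *call* to slave $t$ returns a minimizer $\xi$ for a given $\lambda^t$. In a *sweep*, slaves that share a node exchange messages. An algorithm is *local* if slaves communicate only through sweeps and each outputs its own $\lambda^t$. The sets $V_t$ and the radii below are known to all slaves.

**Radii:** Like the stepsizes in [1], our parameters depend on the size of an optimal solution. We take numbers $R_{t,a}$ such that some maximizer satisfies $\|\lambda^{*t}_a\|_2\le R_{t,a}$ for all $t,a$. Accuracy is measured relative to

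$$B=\sum_t\sum_{a\in V_t}R_{t,a}>0.$$

Valid radii can be found without knowing $\lambda^*$.

**Lemma 1.** *If relabelling node $a$ changes $\theta^t$ by at most $\Delta_{t,a}$, then $R_{t,a}=\sqrt{|L|}\,\Delta_{t,a}/2$ are valid radii.*

*Proof.* Take a maximizer and treat one node $a$ at a time. Shift each $\lambda_a^t$ by a constant so that its least entry is $0$. The sums $\sum_t\lambda^t_{a,i}$ now have a common value $\kappa\ge0$, and $\sum_tE^t-\kappa=F^*$.

Truncate the entries of $\lambda_a^t$ at $\Delta_{t,a}$. This preserves $E^t$, because a label with multiplier at least $\Delta_{t,a}$ can be replaced at no loss by one with multiplier $0$. Next raise entries within $[0,\Delta_{t,a}]$ until every sum equals $\min\{\kappa,\sum_t\Delta_{t,a}\}$. No $E^t$ decreases.

Finally subtract from each $\lambda^t_a$ its mean. The means sum to at most $\kappa$, so the result is a maximizer in $\Lambda$. It satisfies the bound at $a$. □

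**Rescaling:** Fix the number of sweeps $S\ge1$, and let

$$D_t=2d_t+1,\qquad N_t=D_t\ln(1+S^2/D_t),\qquad \mathcal N=\sum_tN_t .$$

Enlarge the radii to $r_{t,a}=R_{t,a}+BN_t/(\mathcal N|V_t|)$ and put $\rho_t^2=\sum_ar_{t,a}$. Then

$$\bar B:=\sum_t\rho_t^2=2B,\qquad \tau_t:=\rho_t^2/N_t\ge B/\mathcal N.\tag{3}$$

Substitute $u^t_a=-\lambda^t_a/\sqrt{r_{t,a}}$ and $h_t(u^t)=-E^t(\lambda^t)$. Problem (2) becomes

$$\min_{u\in U}H(u),\qquad H(u)=\sum_th_t(u^t),\qquad U=\Big\{u:\sum_t\sqrt{r_{t,a}}\,u^t_a=0\ \text{ for all } a\Big\}.$$

All norms are now Euclidean. Each $h_t$ is convex and $\rho_t$-Lipschitz, and a call gives its subgradient $(\sqrt{r_{t,a}}\,\xi_a)_a$. Some minimizer $u^*$ has $\|u^{*t}\|\le\rho_t$ for all $t$. The orthogonal projection $P$ onto $U$ subtracts a weighted average at each node, so it can be applied in one sweep. We write $P^\perp=I-P$.

## 3 Splitting with Lazy Slaves

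**Master Update:** Start from $z_1=0$. In sweep $k$, each slave splits its block of $z_k$ as $z^t_k=x^t_k+y^t_k$. The master sets

$$z_{k+1}=Px_k+P^\perp y_k.\tag{4}$$

The output is the point $\bar\lambda\in\Lambda$ that corresponds to $\bar u=\frac1S\sum_{k=1}^SPx_k$. The following standard inequality holds however the slaves split.

**Lemma 2.** *Let $u^\circ\in U$, $g^\circ\in U^\perp$ and $z^\circ=u^\circ+g^\circ$. Then*

$$\sum_{i=1}^k\langle x_i-u^\circ,y_i-g^\circ\rangle\le\tfrac12\|z^\circ\|^2-\tfrac12\|z_{k+1}-z^\circ\|^2 .$$

*Proof.* We have $z_i-z_{i+1}=P^\perp x_i+Py_i$. Separating the components in $U$ and $U^\perp$ shows that the $i$-th term equals $\langle z_{i+1}-z^\circ,z_i-z_{i+1}\rangle$. This is at most $\frac12\|z_i-z^\circ\|^2-\frac12\|z_{i+1}-z^\circ\|^2$. □

We now describe one slave and drop the index $t$.

**Cuts:** The slave works with points $w=(u,g,s)\in\mathbb R^{D}$, where $s$ is a scalar and $\|u\|,\|g\|\le\rho$. Call such a point *true* if $\rho s=h(u)+h^*(g)$, where $h^*$ is the convex conjugate. Define

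$$\delta(w)=\langle u,g\rangle-\rho s,\qquad\beta=2\rho^2/S .$$

True points have $\delta\le0$ by Fenchel's inequality, and $\delta$ can be evaluated without a call. A call at $u_j$, with $\|u_j\|\le\rho$, returns $g_j\in\partial h(u_j)$ and creates the *cut*

$$\ell_j(w)=\rho s-\langle g_j,u\rangle-\langle u_j,g\rangle+\langle u_j,g_j\rangle+\beta.$$

Its gradient $p_j$ satisfies $0<\|p_j\|\le\sqrt3\rho$. Moreover,

$$\ell_j(w)=\beta-\delta(w)\quad\text{whenever }u=u_j.\tag{5}$$

**Regularizer:** A pair $(w,A)$, with $A$ a positive definite $D\times D$ matrix, is *feasible* if

$$\|u\|,\|g\|\le\rho\qquad\text{and}\qquad\ell_j(w)\ge\sqrt{p_j^\top Ap_j}\ \text{ for every stored cut.}$$

Thus the ellipsoid with centre $w$ and shape $A$ satisfies all the cuts. Let

$$\Omega(w,A)=\tfrac12\|w\|^2+\tfrac12\big(\operatorname{tr}A-\tau\ln\det(A/\tau)-D\tau\big).$$

The minimum of $\Omega$ is $0$, attained at $(0,\tau I)$. In the variables $(w,A^{1/2})$, the feasible set is convex and $\Omega$ is 1-strongly convex. Also $\Omega\to\infty$ as $A$ becomes singular. The next lemma shows that the feasible set is never empty, so all maxima below are attained.

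**Lemma 3.** *Let $\sigma=\rho/S$. For every true point $w$, the pair $(w,\sigma^2I)$ is feasible, and $\Omega(w,\sigma^2I)\le\frac32\rho^2+\frac12s^2$.*

*Proof.* Adding $h(u)\ge h(u_j)+\langle g_j,u-u_j\rangle$ and $h^*(g)\ge\langle g,u_j\rangle-h(u_j)$ gives $\ell_j(w)\ge\beta\ge\sigma\|p_j\|$.

From $x/(1+x)\le\ln(1+x)\le x$ we get $1\le\tau/\sigma^2=S^2/N\le1+S^2/D$. The matrix part of $\Omega$ is therefore at most $\frac12\tau D\ln(\tau/\sigma^2)\le\frac12\tau N=\frac12\rho^2$. Finally, $\|w\|^2\le2\rho^2+s^2$. □

A cut that removes the current centre gives two kinds of progress: a fixed amount, and an amount that grows with its depth.

**Lemma 4.** *Let $f$ be concave, and let $(w,A)$ maximize $f(w)-\Omega(w,A)$ over the feasible pairs. Adding a cut $\ell$ with $\ell(w)=-e<0$ lowers the maximum by at least*

$$\max\Big\{\frac\tau9,\ \frac{e^2}{12\rho^2}\Big\}.$$

*Proof.* Let $(w',A')$ be the new maximizer, $\Gamma$ the decrease, $p=\nabla\ell$ and $v=(w'-w)/2$. Feasibility gives $\sqrt{p^\top A'p}\le\ell(w')=2\langle p,v\rangle-e$. By the Cauchy–Schwarz inequality,

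$$\|v\|^2\ge\frac{e^2}{12\rho^2},\qquad v^\top A'^{-1}v\ge\frac14.\tag{6}$$

Write $A=MM^\top$ and $A'=Mb^2M^\top$, with $b=\operatorname{diag}(b_i)$ positive. Consider

$$A_1=M\Big(\frac{I+b}2\Big)^2M^\top,\qquad A_2=MbM^\top+vv^\top .$$

We claim that $(w+v,A_1)$ and $(w+v,A_2)$ are feasible for the old cuts. For an old cut put $\alpha=M^\top p_j$, $m=\ell_j(w)\ge\|\alpha\|$ and $m'=\ell_j(w')\ge\|b\alpha\|$. Then $\ell_j(w+v)=(m+m')/2$, while

$$\sqrt{p_j^\top A_1p_j}=\frac{\|\alpha+b\alpha\|}2\le\frac{m+m'}2,$$

$$p_j^\top A_2p_j\le mm'+\frac{(m'-m)^2}4=\Big(\frac{m+m'}2\Big)^2 .$$

The constraints on $\|u\|$ and $\|g\|$ are convex, so the claim holds. Neither pair can therefore have a larger objective value than $(w,A)$.

We compare their values with the average of the values at $(w,A)$ and $(w',A')$. The function $f$ is concave, and

$$\|w+v\|^2=\frac{\|w\|^2+\|w'\|^2}2-\|v\|^2,\qquad A_1\preceq\frac{A+A'}2,\qquad A_2\preceq\frac{A+A'}2+vv^\top.$$

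For $A_2$, the extra trace $\|v\|^2$ is cancelled by the saving in $\|w+v\|^2$. With $\nu=M^{-1}v$, the two comparisons give

$$\Gamma\ge\|v\|^2+\tau\sum_i\ln\frac{(1+b_i)^2}{4b_i},\qquad\Gamma\ge\tau\ln\Big(1+\sum_i\frac{\nu_i^2}{b_i}\Big).\tag{7}$$

All the logarithms are nonnegative, so $\Gamma\ge e^2/(12\rho^2)$ by (6). If some $b_i\le\frac12$, the first inequality in (7) gives $\Gamma\ge\tau\ln\frac98$. Otherwise $\sum_i\nu_i^2/b_i\ge\frac12\sum_i\nu_i^2/b_i^2\ge\frac18$ by (6), and the second gives the same bound. Finally, $\ln\frac98>\frac19$. □

**Slave Update:** Define

$$\Psi_k(w,A)=\sum_{i=1}^k\Big(\langle y_i,u\rangle+\langle x_i,g\rangle-\rho s-\langle x_i,y_i\rangle\Big)-\Omega(w,A),$$

$$G_k(w)=\langle z_k,u\rangle-\tfrac14\|z_k+u-g\|^2-\rho s=\delta(w)-\tfrac14\|z_k-u-g\|^2 .$$

The first form of $G_k$ shows that it is concave. The second shows that $G_k\le\delta$. Put $q=\lceil15\sqrt N\rceil$. The slave starts with no cuts, and in sweep $k$ it does the following.

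1. For $j=1,\dots,q$: find the feasible pair $(w,A)$ that maximizes $\Psi_{k-1}+\frac jqG_k$. If $\delta(w)>\beta$, call the solver at $u$ and store the cut.
2. Find the feasible pair $(w,A)$ that maximizes $\Psi_{k-1}+G_k$. Return $x_k=\frac12(z_k+u-g)$ and $y_k=z_k-x_k$.

The term $G_k$ is added in $q$ portions so that the progress from one cut always exceeds the increase caused by one portion.

## 4 Convergence Analysis

We first show that each call lowers a potential of the slave by a fixed amount. The master inequality then bounds both the number of calls and the error.

### 4.1 Sweeps and Calls

**Lemma 5.** *Suppose a slave makes $n$ calls in the first $k\le S$ sweeps. Then every true point $(u,g,s)$ satisfies*

$$\sum_{i=1}^k\Big(\langle y_i,u\rangle+\langle x_i,g\rangle-h(u)-h^*(g)-\langle x_i,y_i\rangle\Big)+\frac{\tau n}{36}\le\frac72\rho^2+\frac12s^2.\tag{8}$$

*Proof.* We follow the maximum of the current objective over the current feasible set. Initially it is $\max\Psi_0=0$.

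Adding a portion $G_k/q$ raises the maximum by at most $G_k(w)/q\le\delta(w)/q$, where $w$ is the new maximizer. If no call follows, the increase is at most $\beta/q$. Otherwise let $e=\delta(w)-\beta>0$. By (5), Lemma 4 and the AM–GM inequality, the new cut lowers the maximum by at least

$$\frac\tau{18}+\frac{e^2}{24\rho^2}\ \ge\ \frac\tau{36}+2e\sqrt{\frac{\tau}{864\rho^2}}\ \ge\ \frac\tau{36}+\frac eq .$$

The net change is then at most $\beta/q-\tau/36$.

In step 2, the affine function $\Psi_k-\Psi_{k-1}$ is the tangent of $G_k$ at the maximizer. Indeed, both have gradient $(y_k,x_k,-\rho)$ and value $\langle z_k,u\rangle-\|x_k\|^2-\rho s$ there. The problem is convex, so the same pair maximizes $\Psi_k$, with the same value.

It follows that $\max\Psi_k\le k\beta-\tau n/36\le2\rho^2-\tau n/36$. Evaluating $\Psi_k$ at the feasible pair of Lemma 3 gives (8). □

**Theorem 1.** *For every decomposition and every $S\ge1$, the algorithm is deterministic and local, and after $S$ sweeps it returns $\bar\lambda\in\Lambda$ with*

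$$F^*-F(\bar\lambda)\le\frac{64B}{S}.$$

*The total number of calls is at most*

$$360\sum_{t\in T}N_t=360\sum_{t\in T}(2d_t+1)\ln\Big(1+\frac{S^2}{2d_t+1}\Big),$$

*and slave $t$ makes at most $\lceil15\sqrt{N_t}\rceil$ calls in any sweep.*

*Proof.* The last statement holds by construction.

*Calls.* By optimality of $u^*$, there is $g^*\in\partial H(u^*)\cap U^\perp$. Put $z^*=u^*+g^*$, so that $\|z^*\|^2\le2\bar B$. Apply (8) to each slave at $(u^{*t},g^{*t})$. Here $\rho_ts_t=\langle u^{*t},g^{*t}\rangle$, so $|s_t|\le\rho_t$ and the summand in (8) is $-\langle x^t_i-u^{*t},y_i^t-g^{*t}\rangle$. Let $n_t(k)$ count the calls of slave $t$ in the first $k$ sweeps. Summing over $t$ and using Lemma 2 gives, for all $k\le S$,

$$\frac1{36}\sum_t\tau_tn_t(k)+\frac12\|z_{k+1}-z^*\|^2\le4\bar B+\frac12\|z^*\|^2\le5\bar B.\tag{9}$$

By (3), $\sum_tn_t(S)\le180\bar B\mathcal N/B=360\mathcal N$.

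*Error.* Since $Px_k-u^*=P(z_{k+1}-z^*)$, inequality (9) also gives $\|\bar u-u^*\|^2\le10\bar B$. Choose $g\in\partial H(\bar u)$ and apply (8) with $k=S$ at $(u^{*t},g^t)$. Now

$$\rho_ts_t=h_t(u^{*t})-h_t(\bar u^t)+\langle g^t,\bar u^t\rangle .$$

Hence $|s_t|\le2\|\bar u^t-u^{*t}\|+\rho_t$, and $\sum_ts_t^2\le(2\sqrt{10}+1)^2\bar B\le54\bar B$.

Put $g^\circ=P^\perp g$. Then $\sum_i\langle x_i-\bar u,g\rangle=\sum_i\langle x_i,g^\circ\rangle$ and $\langle u^*,g^\circ\rangle=0$. Summing (8) over $t$ therefore gives

$$S\big(H(\bar u)-H(u^*)\big)\le\sum_{i=1}^S\langle x_i-u^*,y_i-g^\circ\rangle+\frac72\bar B+27\bar B .$$

By Lemma 2, the sum on the right is at most $\frac12\|u^*+g^\circ\|^2\le\bar B$. The error is thus at most $32\bar B/S=64B/S$. □

**Remarks.** We can state Theorem 1 in the form of (1) by choosing the largest $S$ that fits a budget. With an average of $K$ calls per slave,

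$$F^*-F(\bar\lambda)=O\bigg(\frac{B}{\sqrt{d\,(e^{cK/d}-1)}}\bigg)$$

for an absolute constant $c>0$. This is always $O(B/\sqrt K)$, and it decreases geometrically once $K$ exceeds $d$. If $K\ge2$ instead counts parallel rounds of calls, the error is

$$O\Big(B\min\Big\{\frac1{\sqrt K},\ \frac{\sqrt{d\ln K}}K\Big\}\Big).$$

The scale $B$ is also comparable with (1). Split the unary costs evenly, and let $(\pi,\lambda^*)$ be optimal simplex weights and multipliers in the augmented dual of [1]. Then $(\pi^t_i-1/T_i)\theta_i+\lambda^{*t}_i$ maximizes (2), and

$$\sum_t|\pi_i^t-1/T_i|\le2(1-1/T_i)\le2\sqrt{\ln T_i}.$$

With exact radii, $B$ is therefore at most twice the sum in (1).

### 4.2 Discussion

**Inexact Steps:** It is enough to compute a point $\tilde w$ within $\rho/S$ of each maximizer $w$, with $\|\tilde u\|,\|\tilde g\|\le\rho$, and to call the solver when $\delta(\tilde w)>2\beta$. Both $\delta$ and the cuts are $2\rho$-Lipschitz on this region. A new cut therefore still removes $w$, with depth $e\ge\delta(w)-3\beta$. When there is no call, $\delta(w)\le3\beta$.

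In step 2, using the tangent at $\tilde w$ raises the maximum by at most $\|\tilde w-w\|^2$, because $\nabla G_k$ is 1-Lipschitz and $\Psi_k$ is 1-strongly concave. The right side of (8) grows by at most $5\rho^2$ in total, so only the constants of Theorem 1 change.

**Implementation:** A slave solves $S(q+1)$ explicit convex programs. Each has $O(d^2)$ variables and one cone constraint per stored cut. The ellipsoid method reaches the above accuracy in time linear in the number of constraints and polynomial in $d$ and $\ln(|T|S)$. Theorem 1 bounds the total number of cuts. Apart from the calls, the algorithm therefore uses

$$|T|\cdot S\cdot\operatorname{poly}\big(d,\ln(|T|S)\big)$$

arithmetic operations. Its sweeps cost more time and memory than those of [1]. The method is suited to many slaves with expensive solvers, and we claim no speed-up for small explicit tables.

## 5 Lower Bounds

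**Theorem 2.** *The following hold for randomized algorithms, even if calls also return the minimum value.*

*(a) Every local algorithm with $S$ sweeps has expected error at least $B/(4S+6)$ on some binary Potts chain, however many calls it makes.*

*(b) For every $d\ge2$ and every even $|T|$, every algorithm with at most $|T|d/16$ calls has expected error at least $B/(4\sqrt d)$ on some instance with $d_t=d$. This holds even with a global master.*

*Proof.* (a) Take a path with nodes $0,\dots,2S+2$, and a uniform bit $b$. Each edge is a slave that charges $1$ for unequal labels. Two unary slaves charge $1$ unless the left end has label $b$ and the right end has label $1-b$, respectively. The relaxation is exact on a path, so $F^*=1$. By Lemma 1 we may take all radii equal to $1$, which gives $B=4S+6$.

Let $\nu$ and $-\nu$ be the output multipliers at the middle node, on its left and right edge. After $S$ sweeps they are independent of $b$. Evaluate the left slaves at the constant labelling $b$, and the right slaves at $1-b$. All energies vanish and all other multipliers cancel. Thus $F(\lambda)\le\nu_b-\nu_{1-b}$, which has expectation $0$.

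(b) Take $n=|T|/2$ isolated nodes with $d$ labels. Each node has two slaves with energies $f$ and $1-f$, where the vectors $f\in\{0,1\}^d$ are independent and uniform. With multipliers $\pm\nu$, the error at a node is

$$\max_i(f_i+\nu_i)-\min_i(f_i+\nu_i).$$

The choice $\nu=\frac12-f$ is optimal, so we may take $B=n\sqrt d$.

To answer a call, inspect the labels in increasing order of their multipliers until one of energy $0$ is found or none remain. Either the first or the last inspected label is a minimizer. Each newly inspected entry stops the scan with probability $\frac12$, so a call inspects at most two new entries in expectation.

There are at most $nd/8\le n(d-1)/4$ calls. In expectation, at least $n/2$ nodes therefore keep two uninspected labels $i,j$. Given all inspected entries and the algorithm's randomness, $f_i$ and $f_j$ are independent and uniform. The expected error at such a node is at least $\mathbb E|f_i-f_j+\nu_i-\nu_j|\ge\frac12$. The total is at least $n/4=B/(4\sqrt d)$. □

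Applying (b) with fewer labels when $d$ is large shows that accuracy $\varepsilon B$ requires $\Omega(\min\{d,\varepsilon^{-2}\})$ calls per slave, for small $\varepsilon$ and slaves of size at most $d$. Theorem 1 matches this up to the factor $\ln(2+1/(d\varepsilon^2))$. Its proof uses only that the $h_t$ are convex and Lipschitz, and in that generality a logarithmic dependence on $1/\varepsilon$ is necessary [9,15].

## 6 Conclusion

We have shown that dual decomposition can use the optimal number of sweeps and a nearly optimal number of slave calls at the same time. The master only averages at the nodes, and each slave decides by itself when a call is needed. We do not know whether the logarithmic factor is necessary for MRF slaves, and we do not claim that the depth bound is optimal. A further direction is to replace the convex program of the slave by a cheaper update.
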